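\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\def\A{{\mathcal{A}}}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\loc{{\mathrm{loc}}}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{assmp}{Assumption}[section]
\numberwithin{equation}{section}

\title{Recursive Variational Problems in Nonreflexive Banach Spaces: An Elementary Existence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Sagara's existence theorem for infinite horizon variational problems with recursive discounting in a separable Banach space, under its original hypotheses. The Arzel\`a--Ascoli theorem is applied once, and the velocity of the limit arc is then found point by point from Fatou's lemma and separation. No convergence of the velocities, or of their convex combinations, has to be established. The same argument gives the existence of admissible arcs without measures of noncompactness.
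\end{abstract}

\section{Introduction}
In the model of time preference due to Uzawa \cite{uz68}, the weight given to the current cost depends on the path followed so far. A typical objective is
$$
\int_0^\infty L(x(t),x'(t))\exp\left(\int_0^t f(x(s),x'(s))\,ds\right)dt.
$$
For finite-dimensional states, the existence of optimal paths was proved in \cite{bbs89} and extended to control problems in \cite{ba93,ca90}, by means of lower closure theorems of Cesari type. Sagara \cite[Proposition 3.1]{sa17} proved it for states in an arbitrary separable Banach space. There a limit of admissible arcs is still absolutely continuous, but this does not by itself give the limit a derivative.

The known methods obtain this derivative as a limit of velocities. In \cite{sa17}, the Arzel\`a--Ascoli theorem is followed by the weak compactness criterion of \cite{drs93} for Bochner integrable functions, weak compactness of the running costs and discount rates in $L^1$, and Mazur's lemma. Each of these three steps comes with a diagonalization over finite horizons. The general lower closure theory of \cite{ba90,bh96} relies instead on vector-valued versions of Koml\'os' theorem.

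In this paper we keep the Arzel\`a--Ascoli step and dispense with the other three. We differentiate countably many scalar coordinates of the limit arc. By Fatou's lemma, these derivatives satisfy every linear inequality that holds for the coordinates of a certain weakly compact convex set of feasible velocities. By separation, they are the coordinates of a point of that set. Thus a single argument shows both that the limit has a velocity and that the velocity is feasible, and it works on the whole half-line at once. Besides the Arzel\`a--Ascoli theorem, we use only the Hahn--Banach theorem and the basic properties of the Lebesgue and Bochner integrals.

The ingredients are classical. Locating the derivative of a limit arc through its difference quotients is the method of Filippov \cite{fi62} in finite dimensions; see also \cite{da72}. For tests of inclusions by countably many support inequalities, see \cite{cv77,cl83}. Reduction to countably many scalar coordinates is standard in Radon--Nikod\'ym theory \cite{du77} and is also used in \cite{ba90,bh96}. Treating cost and discount as additional variables follows \cite{ba93,ca90,sa17}, and for the passage to an infinite horizon by a uniform tail estimate, compare \cite{be17}. Our contribution is to show that these devices suffice for the nonreflexive theorem.

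Section 2 contains the one lemma that we need, and Section 3 proves the existence of optimal arcs. Section 4, which is independent of Section 3, deduces from the same lemma the second result of \cite{sa17}, on the existence of admissible arcs.

\section{Preliminaries}
\subsection{Sobolev Spaces and Coordinates}
Put $\Omega=[0,\infty)$ and let $V$ be a real separable Banach space. We write $W^{1,1}_\loc(\Omega,V)$ for the space of functions $w(t)=w(0)+\int_0^tv(s)\,ds$ with $v$ locally Bochner integrable. Such a function is locally absolutely continuous and has the norm derivative $w'=v$ a.e.\ (see \cite[Chapter II]{du77}), so this is the space used in \cite{sa17}.

Take a dense sequence $\{d_j\}_{j\ge1}$ in $V$, and choose $p_j\in V^*$ with $\|p_j\|\le1$ and $\langle p_j,d_j\rangle=\|d_j\|$. Then
\begin{equation}
\label{norm}
\|v\|=\sup_j|\langle p_j,v\rangle|\quad\text{for every $v\in V$}.
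\end{equation}
The coordinate map $Jv=(\langle p_j,v\rangle)_j$ is a linear injection of $V$ into $\R^\N$, continuous from the weak topology to the product topology. It is therefore a homeomorphism on each weakly compact set, and on such a set the weak topology is given by the metric
\begin{equation}
\label{rho}
\rho(u,v)=\sum_{j\ge1}2^{-j}|\langle p_j,u-v\rangle|\le\|u-v\|.
\end{equation}
In particular, weakly compact sets are weakly sequentially compact.

We use the Arzel\`a--Ascoli theorem in the following form: an equicontinuous sequence of maps from $\Omega$ to a metric space, whose values at each $t$ lie in a compact set, has a pointwise convergent subsequence.

\subsection{Derivatives of Pointwise Limits}
No measurability of $t\mapsto C(t)$ is required in the next result.

\begin{lem}
\label{lem}
Let $w_n\in W^{1,1}_\loc(\Omega,V)$ satisfy $\|w_n'\|\le m$ a.e., where $m\in L^1_\loc(\Omega)$, and let $w_n(t)\to w(t)$ weakly for every $t\in\Omega$. Suppose that for a.e.\ $t$ we are given a nonempty, weakly compact, convex set $C(t)\subset V$ such that
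\begin{equation}
\label{supp}
\limsup_{n\to\infty}\langle p,w_n'(t)\rangle\le\max_{u\in C(t)}\langle p,u\rangle\quad\text{for every $p\in V^*$}.
\end{equation}
Then $w\in W^{1,1}_\loc(\Omega,V)$ and $w'(t)\in C(t)$ a.e.
\end{lem}

\begin{proof}
The real functions $g_j=\langle p_j,w\rangle$ satisfy $|g_j(t)-g_j(s)|\le\int_s^tm$ for $s<t$. Hence they are locally absolutely continuous, with $|g_j'|\le m$ a.e. For a finite linear combination $p=\sum q_jp_j$, Fatou's lemma with the majorant $\|p\|m$ gives
$$
\sum q_j\bigl(g_j(t)-g_j(s)\bigr)=\lim_{n\to\infty}\int_s^t\langle p,w_n'\rangle\le\int_s^t\limsup_{n\to\infty}\langle p,w_n'\rangle.
$$
Divide by $t-s$ and let $s\uparrow t$. By Lebesgue's differentiation theorem and \eqref{supp}, for a.e.\ $t$,
\begin{equation}
\label{ineq}
\sum q_jg_j'(t)\le\max_{u\in C(t)}\sum q_j\langle p_j,u\rangle.
\end{equation}
Outside a single null set, \eqref{ineq} holds for all finite rational sequences $(q_j)$, and then by continuity for all finite real ones. Every continuous linear functional on $\R^\N$ is given by such a sequence. So the point $(g_j'(t))_j$ cannot be strictly separated from the compact convex set $J(C(t))$, and must belong to it. That is, for a.e.\ $t$ there is $v(t)\in C(t)$ with
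$$
\langle p_j,v(t)\rangle=g_j'(t)\quad\text{for every $j$}.
$$

By \eqref{norm}, $\|v\|\le m$ a.e., and each function $\|v(\cdot)-d_i\|=\sup_j|g_j'(\cdot)-\langle p_j,d_i\rangle|$ is measurable. Replacing $v(t)$ by the first nearest point among $d_1,\dots,d_k$ thus gives simple functions converging to $v$ a.e., so $v$ is locally Bochner integrable. Finally, $w(t)=w(0)+\int_0^tv$, because the two sides have the same coordinates.
\end{proof}

\section{Existence of Optimal Arcs}
\subsection{Assumptions}
Let $E$ be a separable Banach space and $\xi_0\in X\subset E$. The data of the problem are functions $L,f:\Omega\times E\times E\to(-\infty,+\infty]$ and $F:\Omega\times\R\to\R$, and a multifunction $\Gamma:\Omega\times X\twoheadrightarrow E$ with nonempty values. An arc $x\in W^{1,1}_\loc(\Omega,E)$ is \textit{admissible} if
\begin{equation}
\label{IVP}
x(0)=\xi_0,\qquad x(t)\in X\ \text{ and }\ x'(t)\in\Gamma(t,x(t))\quad\text{a.e.\ $t\in\Omega$}. \tag{IVP}
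\end{equation}
When $X$ is closed, continuity gives $x(t)\in X$ for every $t$. Writing $\A$ for the set of admissible arcs, we consider
\begin{equation}
\label{P}
\min_{x\in\A}\ I(x):=\int_\Omega L(t,x(t),x'(t))\,F\left(t,\int_0^tf(s,x(s),x'(s))\,ds\right)dt. \tag{P}
\end{equation}
The following hypotheses are those of \cite{sa17}, with the same numbering. Measurability is understood in the joint sense, Lebesgue in $t$ and Borel in the other variables.

\begin{assmp}
\label{a1}
The set $X$ is weakly compact.
\end{assmp}

\begin{assmp}
\label{a2}
The functions $L$, $F$, $f$ are measurable. There are relatively weakly compact sets $G(t)\subset E$, functions $\gamma,\alpha_1,\alpha_2\in L^1(\Omega)$ and $\beta_1,\beta_2\in L^1_\loc(\Omega)$, and constants $a,b$ such that, for $t\in\Omega$, $y\in X$, $z\in\Gamma(t,y)$ and $r\in\R$:
\begin{enumerate}[\rm (i)]
\item $z\in G(t)$, and $G(t)$ is bounded in norm by $\gamma(t)$;
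\item $L(t,y,z)F(t,r)$ is nondecreasing in $r$;
\item $|L(t,y,z)F(t,r)|\le\alpha_1(t)+\alpha_2(t)\|y\|+a\|z\|$;
\item $|f(t,y,z)|\le\beta_1(t)+\beta_2(t)\|y\|+b\|z\|$.
\end{enumerate}
\end{assmp}

Since $X$ is bounded and $\|z\|\le\gamma(t)$, the right-hand sides of (iii) and (iv) are at most $\alpha(t)$ and $\beta(t)$, respectively, for some $\alpha\in L^1(\Omega)$ and $\beta\in L^1_\loc(\Omega)$.

\begin{assmp}
\label{a3}
$\A\ne\emptyset$.
\end{assmp}

Let $V=\R\times\R\times E$ with the sum norm, and put
$$
\tilde\Gamma(t,r,y)=\{(a^1,a^2,z)\in V\mid z\in\Gamma(t,y),\ a^1\ge L(t,y,z)F(t,r),\ a^2\ge f(t,y,z)\}.
$$
Give $X$ the metric $\rho$ of \eqref{rho}, constructed in $E$, and let $B^\delta_w(r,y)$ be the open $\delta$-ball about $(r,y)$ in $\R\times X$. Any other metric for the weak topology of $X$ leads to the same condition below.

\begin{assmp}[Cesari property]
\label{a4}
For all $t\in\Omega$, $r\in\R$ and $y\in X$,
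$$
\tilde\Gamma(t,r,y)=\bigcap_{\delta>0}\overline{\mathrm{co}}\,\tilde\Gamma(t,B^\delta_w(r,y)).
$$
\end{assmp}

Closed convex sets are weakly closed. In particular, Assumption \ref{a4} makes every $\tilde\Gamma(t,r,y)$ convex and weakly closed.

\subsection{An Existence Result}
The following is the main theorem of \cite{sa17}.

\begin{prop}
\label{main}
If $E$ is a separable Banach space and Assumptions \ref{a1}--\ref{a4} hold, then the minimum in \eqref{P} is attained.
\end{prop}

\begin{proof}
For $x\in\A$, define the accumulated discount and the accumulated cost by
$$
r_x(t)=\int_0^tf(s,x(s),x'(s))\,ds,\qquad c_x(t)=\int_0^tL(s,x(s),x'(s))F(s,r_x(s))\,ds.
$$
Then
\begin{equation}
\label{tail}
|I(x)-c_x(T)|\le\int_T^\infty\alpha\quad\text{for every $x\in\A$ and $T\ge0$}.
\end{equation}
Take $x_n\in\A$ with $I(x_n)\to\inf_\A I$, and put $w_n=(c_{x_n},r_{x_n},x_n)$. For a.e.\ $t$ and all $n$,
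\begin{equation}
\label{incl}
w_n'(t)\in\tilde\Gamma(t,r_{x_n}(t),x_n(t))\cap K(t),
\end{equation}
where $K(t)=[-\alpha(t),\alpha(t)]\times[-\beta(t),\beta(t)]\times\overline{G(t)}^{\,w}$ is weakly compact, the bar denoting weak closure. In particular, $\|w_n'\|\le\alpha+\beta+\gamma$ a.e. Since also $w_n(0)=(0,0,\xi_0)$, the Arzel\`a--Ascoli theorem applies in $\R\times\R\times(X,\rho)$, by \eqref{rho}. After passing to a subsequence, $w_n(t)$ converges weakly for every $t$ to a point $w(t)=(c(t),r(t),x(t))$ with $x(t)\in X$.

Fix $t$ at which \eqref{incl} holds for all $n$, and set
$$
C(t)=\{(a^1,a^2,z)\in\tilde\Gamma(t,r(t),x(t))\mid |a^1|\le\alpha(t),\ |a^2|\le\beta(t)\}.
$$
This set is convex, weakly closed and contained in $K(t)$, so it is weakly compact. Given $p\in V^*$, choose a subsequence of $\{w_n'(t)\}\subset K(t)$ that realizes $\limsup_n\langle p,w_n'(t)\rangle$ and converges weakly, say to $u$. For each $\delta>0$, all but finitely many $w_n'(t)$ lie in the weakly closed set $\overline{\mathrm{co}}\,\tilde\Gamma(t,B^\delta_w(r(t),x(t)))$, and hence so does $u$. As $u\in K(t)$, the Cesari property gives $u\in C(t)$. Thus $C(t)$ is nonempty and \eqref{supp} holds.

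By Lemma \ref{lem}, $w\in W^{1,1}_\loc(\Omega,V)$ and $w'(t)\in C(t)$ a.e. Hence $x\in\A$, and a.e.\ we have
$$
r'(t)\ge f(t,x(t),x'(t)),\qquad c'(t)\ge L(t,x(t),x'(t))F(t,r(t)).
$$
Since $r(0)=c(0)=0$, the first inequality gives $r\ge r_x$. The second, together with Assumption \ref{a2}(ii), then gives $c\ge c_x$. Applying \eqref{tail} to $x$ and to $x_n$, we obtain
$$
I(x)-\int_T^\infty\alpha\ \le\ c_x(T)\ \le\ c(T)=\lim_{n\to\infty}c_{x_n}(T)\ \le\ \inf_\A I+\int_T^\infty\alpha.
$$
Letting $T\to\infty$ shows that $x$ is optimal.
\end{proof}

\section{Differential Inclusions with an Infinite Horizon}
\subsection{Viability Assumptions}
We turn to conditions that guarantee Assumption \ref{a3}. The contingent cone $T_X(y)$ at $y\in X$ consists of the vectors $z\in E$ with $\liminf_{h\downarrow0}h^{-1}\mathrm{dist}(y+hz,X)=0$, where distances are taken in the norm.

\begin{assmp}
\label{a5}
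\begin{enumerate}[\rm (i)]
\item The set $X$ and all values of $\Gamma$ are convex and weakly compact.
\item $\Gamma$ is upper semicontinuous on $\Omega\times X$ when $X$ carries the weak topology and $E$ the norm topology.
\item $k(t):=\sup\{\|z\|\mid z\in\Gamma([0,t]\times X)\}$ is finite for every $t\in\Omega$.
\item $\Gamma(t,y)$ meets $T_X(y)$ for all $t\in\Omega$ and $y\in X$.
\end{enumerate}
\end{assmp}

These conditions follow from \cite[Assumption 4.1]{sa17}. Indeed, that assumption contains (ii), (iv) and the conditions on $X$. It makes the values of $\Gamma$ closed convex subsets of relatively weakly compact sets, which gives (i), and its linear growth bound gives (iii). It also requires the graph of $\Gamma(t,\cdot)$ to be convex, and it bounds the Kuratowski measure of noncompactness of $\Gamma$ so that a viability theorem of Deimling can be applied. We need neither requirement.

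\subsection{Existence of Admissible Arcs}
The next result therefore contains \cite[Proposition 4.1]{sa17}. We apply Lemma \ref{lem} to the usual polygonal approximations of viability theory \cite{ha81}. For related viability theorems with weakly compact convex velocity sets, see \cite{cv97,ga98}.

\begin{prop}
If $E$ is a separable Banach space and Assumption \ref{a5} holds, then \eqref{IVP} has a solution in $W^{1,1}_\loc(\Omega,E)$.
\end{prop}

\begin{proof}
Fix $n\ge1$. Consider the strongly measurable functions $u:[0,\tau)\to E$, with $0\le\tau\le\infty$ and $\|u\|\le k+1$, such that $x_u(t)=\xi_0+\int_0^tu$ stays in $X$ and for each $t<\tau$ there is $s\in[0,t]$ with
\begin{equation}
\label{approx}
t-s<1/n,\qquad \mathrm{dist}\bigl(u(t),\Gamma(s,x_u(s))\bigr)<1/n.
\end{equation}
Order these functions by extension. The empty function qualifies. So does the union of any chain, because it is the union of countably many members. By Zorn's lemma there is a maximal $u$.

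Suppose that its domain has a finite endpoint $\tau$. Then $\xi=\xi_0+\int_0^\tau u$ lies in the closed set $X$. Choose $z\in\Gamma(\tau,\xi)\cap T_X(\xi)$, and then $h\in(0,1/n)$ and $\eta\in X$ with $\|(\eta-\xi)/h-z\|<1/n$. Extend $u$ by the constant $(\eta-\xi)/h$ on $[\tau,\tau+h)$. The bound $\|u\|\le k+1$ persists, the extended arc stays in $X$ by convexity, and \eqref{approx} holds on the new interval with $s=\tau$. This contradicts maximality. Hence $u$ is defined on $\Omega$; call it $u_n$ and put $x_n=x_{u_n}$.

Since $k$ is locally bounded, the Arzel\`a--Ascoli theorem in $(X,\rho)$ gives a subsequence along which $x_n(t)\to x(t)\in X$ weakly for every $t$. Fix $t$ and choose $s_n$ as in \eqref{approx}. Then $s_n\to t$ and $\|x_n(s_n)-x_n(t)\|\le(k(t)+1)/n$, so $x_n(s_n)\to x(t)$ weakly. Upper semicontinuity and \eqref{approx} yield $\mathrm{dist}(u_n(t),\Gamma(t,x(t)))\to0$. Thus \eqref{supp} holds a.e.\ for $w_n=x_n$ and $C(t)=\Gamma(t,x(t))$, and Lemma \ref{lem}, applied in $E$, shows that $x$ is admissible.
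\end{proof}

\end{document}
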